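# A Dominant Feature Cuts Off the Cascade of Attention Head Specialization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gaussian single-location regression model, replica calculations describe a cascade of phase transitions in which attention heads recover weaker and weaker features as the sample complexity grows. We prove that this cascade can stop. We characterize the global minimizers of the empirical risk for an even number $H$ of heads, $4\le L\le10^6$ tokens and distinct feature strengths. The first strength must be sufficiently large, as must either the sample complexity or the regularization. In this regime there is an explicit cutoff $\nu_c(L)$, independent of $H$ and positive for $L\ge5$. Features below the cutoff have exactly zero asymptotic overlap with the heads, however large the sample complexity, although their Bayes-optimal threshold is finite. For features $2,\dots,H/2$ above the cutoff, we obtain the specialization thresholds to leading order, and they diverge at $\nu_c$. For $L=10^6$ we give a single data distribution on which the cascade stops for every even number of heads. For $L=4$ the cutoff is negative, and spare heads lower the test error by differentiating along pure noise. No replica assumption is used.

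## 1 Introduction

The heads of an attention layer acquire distinct roles, and the roles they acquire depend on the amount of data. Catteau, Duranthon and Zdeborová (2026) study this dependence in a model where the layer must retrieve one token marked by several latent features. Assuming replica symmetry, they find that empirical risk minimization (ERM) recovers Gaussian features one after another, at critical sample complexities $\alpha_c^{(1)}<\alpha_c^{(2)}<\cdots$. At large regularization $\lambda$, they identify the first threshold as $\lambda/C$, where $C$ is a curvature of the population risk at the origin.

This raises the question of how far the cascade extends. A feature of strength $\nu$ becomes statistically accessible at sample complexity $1/\nu^2$, and two heads eventually learn it when it is the only feature. One might therefore expect every feature to be learned, given enough heads and enough data.

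We show that this is false in the same model, with the same estimator and loss. When the first feature has a large strength $\nu_1$, the later thresholds satisfy

$$
\alpha_c^{(f)}\simeq\frac{\beta\,H\lambda\,\nu_1^{1/3}}{(\nu_f-\nu_c)_+},\qquad 2\le f\le H/2,
$$

where $\beta$ and $\nu_c$ are explicit functions of the sequence length. This holds for even $H$, $4\le L\le10^6$, distinct strengths and large $\lambda$. For the lengths $L=5$ and $L=10$ used by Catteau et al., the cutoff is $0.99$ and $3.84$ respectively. A feature below the cutoff has infinite sample complexity.

**Main contributions.** The following results hold for sufficiently large $\nu_1$, outside a bounded region of the $(\alpha,\lambda)$ plane.

- For even $H$, $4\le L\le10^6$ and distinct strengths, we prove that features below the cutoff are not recovered. We also compute the overlaps through the later transitions, to leading order in $\nu_1$ (Theorem 3.1, Corollary 4.1).
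- For $L=10^6$, one fixed value of $\nu_1$ hides any number of features of strength at most $1$ from every even number of heads (Theorem 3.2).
- For $L=4$, one feature and even $H\ge4$, the heads keep components along pure noise as $\alpha\to\infty$. These components improve generalization (Corollary 4.2).

**Notations.** We use $\sigma(x)=1/(1+e^{-x})$, $\mathrm{LSE}(z)=\log\sum_ie^{z_i}$ and $x_+=\max(x,0)$. The mean of the coordinates of $z$ is $\bar z$, and $\Phi$ is the standard normal distribution function. Unmarked norms are Euclidean or Frobenius.

### Related works

**Theory of attention and head specialization.** Single-location regression was introduced by Marion et al. (2025) and analyzed at finite sample complexity by Duranthon et al. (2026). The multi-feature version is due to Sagitova et al. (2026). They describe the sequential learning of features under online training through an expansion near the origin, heuristic arguments and numerics. Their work and Catteau et al. (2026) are the closest to ours. The latter gives local stability conditions for the later transitions, which are evaluated numerically under replica symmetry. We treat global minimizers rigorously and show that some of these transitions do not occur. Lavie et al. (2026) study a different sample-complexity transition, for a copy head.

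**Feature suppression.** Networks are known to neglect predictive features when easier ones are present (Hermann and Lampinen, 2020; Shah et al., 2020). Theoretical explanations include training dynamics (LaBonte and Muthukumar, 2026), implicit bias on separable data (Morwani et al., 2023) and limited embedding dimension (Xue et al., 2023). The suppression found here persists at the global minimum of the unregularized population risk. In Theorem 3.2 it also persists at arbitrarily large width.

**Non-convex ERM in high dimension.** Montanari and Zhou (2026) analyze replica symmetry and its breaking in multi-index ERM. Our proofs do not go through a free-energy formula. They use three established ideas: convexity of the risk in the distribution of units (Bach, 2017; Chizat and Bach, 2018), uniform convergence of Hessians (Mei et al., 2018), and leaving out one coordinate (El Karoui et al., 2013).

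## 2 Single-location regression model

We use the non-isotropic Gaussian model of Catteau et al. (2026).

**Data model.** Draw independent features $k_1^*,\dots,k_F^*\sim\mathcal N(0,\mathbb I_D)$, which form the rows of $K^*$. A sequence $X\in\mathbb R^{L\times D}$ starts from $L$ independent standard Gaussian tokens. One token, at a uniformly random position, is shifted by $D^{-1/2}\sum_f\theta_fk_f^*$. The weights $\theta_f\sim\mathcal N(0,\nu_f)$ are independent and are redrawn for each sequence. The label $y$ is the shifted token. We call the other tokens distractors.

**Multi-head attention and empirical risk minimization.** Given $N$ independent sequences, $\hat K\in\mathbb R^{H\times D}$ is any global minimizer of

$$
\sum_{i=1}^N\frac1{2D}\|y_i-f_K(X_i)\|^2+\frac\lambda2\|K\|^2,
\qquad
f_K(X)=\frac1H\sum_{h=1}^H\mathrm{softmax}\Big(\frac{Xk_h}{\sqrt D}\Big)^{\!\top}X .
\tag{1}
$$

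**High-dimensional limit.** We let $N,D\to\infty$ with $N/D\to\alpha>0$, keeping $\lambda>0$ and all other parameters fixed. The overlaps are $m=\hat KK^{*\top}/D$ and $q=\hat K\hat K^\top/D$. The column $m_{:f}$ measures the recovery of feature $f$. The quantity $\mathrm{Tr}(q-mm^\top)$ measures the weight placed on pure noise.

## 3 Asymptotic characterization of the global minimizers

Let $n=L-1$ and $\Delta=\log n$. Define

$$
J=\Delta+\frac{\Delta\coth\Delta-1}2,\qquad
J'=\frac{dJ}{d\Delta},\qquad
B=\frac1{12}-\frac{\Delta\coth\Delta-1}{4\sinh^2\Delta}>0 .
$$

The cutoff is

$$
\nu_c=\frac{(n-1)J'-2J}{2nB}-\frac Ln .
\tag{2}
$$

We also need three constants and an effective regularization $g$:

$$
\mu_0=\Big(\frac{2nLJ}{(n-1)\sqrt{2\pi}}\Big)^{1/3},\quad
\beta=\frac{n\sqrt{2\pi}\,\mu_0}{LB},\quad
\chi=\frac{2nB}{(n-2)J},\quad
g=\frac{\beta H\lambda(1+\nu_1)^{1/3}}\alpha .
$$

**Theorem 3.1.** *Fix $4\le L\le10^6$, an even $H$, $F\ge1$, strengths $\nu_2>\dots>\nu_F>0$, and $\delta>0$. For every sufficiently large $\nu_1$ there is $A<\infty$ such that the following holds whenever $\max(\alpha,\lambda)\ge A$.*

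*(i) If $2\le f\le F$ and $\nu_f\le\nu_c+g-\delta$, then $m_{:f}\to0$ in probability.*

*(ii) If $g\le1/\delta$, then with probability tending to one the following equalities hold up to an additive error $\delta$:*

$$
\frac{\|m_{:1}\|^2}{H\mu_0^2(1+\nu_1)^{-1/3}}=1,\qquad
\frac{\|m_{:f}\|^2}{\|m_{:1}\|^2}=\chi\,(\nu_f-\nu_c-g)_+\,\mathbf 1\{f\le H/2\}\quad(2\le f\le F),
$$

$$
\frac{\mathrm{Tr}(q-mm^\top)}{\|m_{:1}\|^2}=\chi\,(H/2-F)_+\,(-\nu_c-g)_+ .
$$

Part (i) is exact at finite $\nu_1$ and finite $\alpha$, since the only limit taken is $D\to\infty$. The cutoff does not depend on $H$, but the required size of $\nu_1$ may. The next result removes this dependence in one instance.

**Theorem 3.2.** *Let $L=10^6$. There is an absolute constant $\bar\nu$ with the following property. For every $\nu_1\ge\bar\nu$, every $F$, all $\nu_2,\dots,\nu_F\in[0,1]$ and every even $H$, there is $A<\infty$ such that, whenever $\max(\alpha,\lambda)\ge A$, we have $m_{:f}\to0$ in probability for all $f\ge2$.*

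The proofs compare an arbitrary layer with a reference layer whose heads split evenly between two opposite multiples of $k_1^*$. Appendix A computes the potential that one head feels in this background. Appendices B and C use it to locate the population minimizers. Appendix D passes to the empirical risk.

## 4 Limits of the specialization cascade

**Critical sample complexities.** At fixed $\lambda$, let $\alpha_c^{(f)}$ be the infimum of the values of $\alpha$ for which $m_{:f}$ does not tend to zero in probability.

**Corollary 4.1.** *In the setting of Theorem 3.1, take $\nu_1$ sufficiently large and then $\lambda$ sufficiently large. Let $2\le f\le F$. If $\nu_f<\nu_c$, then $\alpha_c^{(f)}=\infty$. If $\nu_f>\nu_c$ and $f\le H/2$, then*

$$
\alpha_c^{(f)}=(1+o(1))\,\frac{\beta H\lambda\,\nu_1^{1/3}}{\nu_f-\nu_c}\qquad\text{as }\nu_1\to\infty .
$$

The cutoff is positive for all $L\ge5$ (Appendix A.3). Some values are:

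| $L$ | 4 | 5 | 6 | 10 | 128 | $10^6$ |
|---|---|---|---|---|---|---|
| $\nu_c$ | $-1.00$ | $0.99$ | $2.02$ | $3.84$ | $7.30$ | $8.00$ |

**The hidden features are learnable.** The labels follow a spiked covariance model, so principal component analysis correlates with feature $f$ once $\alpha>1/\nu_f^2$ (Paul, 2007). This is also the Bayes-optimal threshold computed by Catteau et al. Moreover, the estimator (1) recovers a feature of any positive strength at large $\alpha$ when that feature is alone (Appendix D.3). The failure is therefore caused by the dominant feature.

**Origin of the cutoff.** When $\nu_1$ is large, half of the heads retrieve the token for positive $\theta_1$ and half for negative $\theta_1$. Both groups miss it in a window around $\theta_1=0$. Give one head a small component of norm $r$ along a feature of strength $\nu$. Up to a positive factor, its potential changes by

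$$
r^2\Big[\frac{n-1}{2n}J'-B\Big(\frac Ln+\nu\Big)-\frac Jn\Big]=B(\nu_c-\nu)\,r^2 .
$$

The first term is a cost: the partition function of the distractors grows, which widens the window. The second is a gain from blurring the edges of the window. The third is a gain from damping the response to distractors along $k_1^*$. Only the second term depends on $\nu$, so a weak feature cannot cover the net cost of the others.

**Useful differentiation without specialization.** For $L=4$ the balance is favorable even at $\nu=0$.

**Corollary 4.2.** *Let $L=4$ and $F=1$, let $H\ge4$ be even, and fix $\lambda>0$. Take $D\to\infty$, then $\alpha\to\infty$, then $\nu_1\to\infty$. Then*

$$
\frac{\mathrm{Tr}(q-mm^\top)}{\|m_{:1}\|^2}\to\chi|\nu_c|\,(H/2-1)\approx0.144\,(H/2-1).
$$

*Moreover, for some $c>0$, the test error of $\hat K$ is smaller by at least $c\,\nu_1^{-2/3}$ than that of every $H$-head layer whose heads are multiples of $k_1^*$.*

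Catteau et al. find heads that differ along noise because they fit fluctuations of the sample. The differentiation in Corollary 4.2 has another origin, since it survives with infinite data.

## 5 Discussion and conclusion

The specialization cascade cannot be extended to a general statement that every feature is eventually learned. In the regime studied here, the heads select features by comparing their strength with $\nu_c+g$. More data reduces $g$ and leaves $\nu_c$ unchanged.

Our bounds on $\nu_1$ and $A$ are not explicit, so we make no claim about the moderate strengths simulated by Catteau et al. We also do not cover the bounded region $\max(\alpha,\lambda)<A$, odd $H$, or $L\le3$. In Theorem 3.1, the restriction $L\le10^6$ serves only to rule out heads of different norms along $k_1^*$ (Lemma A.2). It remains open how the cutoff depends on a finite $\nu_1$, and whether trainable values remove it.

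## A The potential of one head

### A.1 Setting and notation

In Appendices A–C, the vectors $k_f^*/\sqrt D$ are replaced by orthonormal vectors $u_f$, and the Gram matrix $XX^\top/D$ by the identity. Appendix D justifies both replacements. Tokens are indexed by $0,\dots,n$, and token $0$ is the relevant one. Set $\nu_2=0$ if $F=1$, and define

$$
W=\frac K{\sqrt D},\qquad \gamma=\frac{H\lambda}\alpha,\qquad \varepsilon=(1+\nu_1)^{-1/6},\qquad \Lambda=\sum_{f\ge2}\nu_fu_fu_f^\top,
$$

$$
c_0=\frac L{2n\sqrt{2\pi}\,\mu_0}=\frac{(n-1)\mu_0^2}{4n^2J},\qquad\text{so that}\qquad\gamma=2c_0Bg\,\varepsilon^2 .
$$

With $p(w)=\mathrm{softmax}(Xw)$ and $\bar p_W=H^{-1}\sum_hp(w_h)$, the population risk and objective are

$$
\mathcal E(W)=\tfrac12\mathbb E\|e_0-\bar p_W\|^2,\qquad \mathcal F(W)=\mathcal E(W)+\frac\gamma{2H}\|W\|^2 .
$$

They depend on $W$ only through $WW^\top$ and the vectors $Wu_f$. Statements about them are therefore independent of $D\ge F+H$. The letters $c,C$ denote positive constants that may change from line to line. In Appendices A–C they do not depend on $\varepsilon$.

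Let $k(w,w')=\mathbb E\langle e_0-p(w),e_0-p(w')\rangle$. Expanding the square gives

$$
\mathcal E(W)-\mathcal E(W')=\frac1{H^2}\sum_{h,h'}\big[k(w_h,w'_{h'})-k(w'_h,w'_{h'})\big]+\tfrac12\|\bar p_W-\bar p_{W'}\|_{L^2}^2 .
\tag{3}
$$

For $\mu>0$, let $w^*=\varepsilon\mu u_1$. The reference layer $W^*$ has $H/2$ heads at $w^*$ and $H/2$ at $-w^*$, and we write $\bar p_*=\bar p_{W^*}$. The potential

$$
U(w)=\tfrac12[k(w,w^*)+k(w,-w^*)]
$$

is even in the $u_1$-coordinate of $w$. Equation (3) becomes

$$
\mathcal E(W)-\mathcal E(W^*)=\frac1H\sum_h[U(w_h)-U(w^*)]+\tfrac12\|\bar p_W-\bar p_*\|_{L^2}^2 .
\tag{4}
$$

For $j\ge1$, let $W^0$ be obtained by projecting the rows of $W$ on $\mathrm{span}(u_1,\dots,u_j)$. Let $\mathbb E^0$ be the conditional expectation given $Xu_1,\dots,Xu_j$, and set $\Upsilon=\|\mathbb E^0\bar p_W-\bar p_{W^0}\|_{L^2}$. For $W'=W^0$, the first term of (3) equals

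$$
\frac1H\sum_h[U(w_h)-U(w_h^0)]+\mathbb E\langle\mathbb E^0\bar p_W-\bar p_{W^0},\bar p_{W^0}-\bar p_*\rangle .
$$

Since $\mathbb E^0$ is a contraction that fixes $\bar p_*$, we obtain

$$
\mathcal E(W)-\mathcal E(W^0)\ge\frac1H\sum_h[U(w_h)-U(w_h^0)]-\Upsilon\big(\Upsilon+\|\bar p_W-\bar p_*\|_{L^2}\big).
\tag{5}
$$

Finally, for $\xi\sim\mathcal N(0,\mathbb I_n)$ define

$$
\phi(r)=\mathbb E\,\mathrm{LSE}(r\xi),\qquad P(r)=\mathbb E\|\mathrm{softmax}(r\xi)\|^2,\qquad S(r)=\frac n{n-1}(1-P(r)).
$$

Gaussian integration by parts gives $\phi'(r)=r(1-P(r))$. The function $\phi$ is convex, and $\phi'\le\mathbb E\max_i\xi_i$. Hence $S(r)\asymp1/(1+r)$ for $r\ge0$. The function $P$ is nondecreasing, because $\log\|\mathrm{softmax}(r\xi)\|^2=\mathrm{LSE}(2r\xi)-2\,\mathrm{LSE}(r\xi)$ is nondecreasing by convexity. In particular $S\le1$.

Write $P_j=\sum_i\mathrm{softmax}(r\xi)_i^j$. The heat equation and the inequality $P_3\ge P_2^2$ give

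$$
\frac{dP}{d(r^2)}=\mathbb E[P_2-4P_3+3P_2^2]\le P,\qquad\text{so}\qquad P(r)\le\frac{e^{r^2}}n,\qquad S(r)=1-\frac{r^2}n+O(r^4).
\tag{6}
$$

### A.2 The limit of a dominant feature

Write $w=au_1+v$ with $v\perp u_1$, and set

$$
t=\frac{|a|}{\varepsilon\mu},\qquad r=\|v\|,\qquad b=(v^\top\Lambda v)^{1/2}\le\sqrt{\nu_2}\,r .
$$

For $a>0$, define $\kappa_\pm$ by $k(w,w^*)=\frac L{2n}+\varepsilon^2\kappa_+$ and $k(w,-w^*)=\varepsilon^2\kappa_-$. For all $w$, define $\mathcal U_\varepsilon(t,r,b)$ by $U(w)=\frac L{4n}+\varepsilon^2\mathcal U_\varepsilon$.

Let $\eta,\eta'$ be standard logistic variables and $\xi_0,\xi_0'$ standard normal variables, independent of each other and of $\xi$. Put

$$
Y_0=\mathrm{LSE}(r\xi)-r\xi_0-b\xi_0'+\eta,\qquad Y'=\Delta+\eta',
$$

$$
G(x)=\mathbb E[\min(x,Y')+(x+Y')_+]-\Delta .
$$

**Lemma A.1.** *Let $\mu$ range over a compact subset of $(0,\infty)$. The constants below depend only on this set, on $L$, and on an upper bound for $\nu_2$.*

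*(a) The functions $\kappa_\pm$ extend smoothly to $(\varepsilon,\mu,t,r,b)\in\mathbb R\times(0,\infty)^2\times\mathbb R^2$. They are even in each of $\varepsilon$, $r$ and $b$.*

*(b) For small $\varepsilon$, we have $\mathcal U_\varepsilon\ge-C$ for all $w$. For every $R$ there is $R'$ such that, for small $\varepsilon$, the bound $\mathcal U_\varepsilon\le R$ implies $1/R'\le t/(1+r)\le R'$.*

*(c) Uniformly on each set $\{1/R'\le t/(1+r)\le R'\}$, as $\varepsilon\to0$,*

$$
\mathcal U_\varepsilon\to\mathcal U_0=\frac L{2n\sqrt{2\pi}\,\mu}\big(\Delta+\mathbb EG(Y_0/t)\big)+\frac{(n-1)\mu^2}{4n^2}\,tS(r).
\tag{7}
$$

*Proof.* By symmetry take $a>0$. The relevant token has logit $ax_0+r\xi_0+b\xi_0'$, with $x_0\sim\mathcal N(0,\varepsilon^{-6})$. The distractors have logits $z=ax+r\xi$, with $x\sim\mathcal N(0,\mathbb I_n)$. Define

$$
\pi=\mathrm{softmax}(z),\qquad Z=\mathrm{LSE}(z)-r\xi_0-b\xi_0',\qquad Y=Z+\eta,
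$$

$$
\pi_\pm=\mathrm{softmax}(\pm\varepsilon\mu x),\qquad Z_\pm=\mathrm{LSE}(\pm\varepsilon\mu x),\qquad Y_\pm=Z_\pm+\eta' .
$$

Then $e_0-p(w)=\sigma(Z-ax_0)\,(1,-\pi)$, and $\sigma(Z-ax_0)=\mathbb P_\eta(ax_0<Y)$. Integrating over $x_0$, and writing $T=\varepsilon^2Y/(t\mu)$, gives

$$
\begin{aligned}
k(w,w^*)&=\mathbb E\big[(1+\langle\pi,\pi_+\rangle)\,\Phi(\min(T,\varepsilon^2Y_+/\mu))\big],\\
k(w,-w^*)&=\mathbb E\big[(1+\langle\pi,\pi_-\rangle)\,\big(\Phi(T)-\Phi(-\varepsilon^2Y_-/\mu)\big)_+\big].
\end{aligned}
\tag{8}
$$

(a) Keeping instead the integral over $y=\varepsilon\mu x_0$, we have

$$
\begin{aligned}
\kappa_+&=\frac1\mu\int\Phi'\Big(\frac{\varepsilon^2y}\mu\Big)\,\mathbb E\big[(1+\langle\pi,\pi_+\rangle)\big(\sigma(Z-ty)\sigma(Z_+-y)-\mathbf 1_{y<0}\big)\big]dy+\frac{\mathbb E\langle\pi,\pi_+\rangle-1/n}{2\varepsilon^2},\\
\kappa_-&=\frac1\mu\int\Phi'\Big(\frac{\varepsilon^2y}\mu\Big)\,\mathbb E\big[(1+\langle\pi,\pi_-\rangle)\,\sigma(Z-ty)\sigma(Z_-+y)\big]dy .
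\end{aligned}
$$

The integrands and all their parameter derivatives decay exponentially in $|y|$, locally uniformly in the parameters. Evenness follows by changing the signs of $x$, of $(\xi,\xi_0)$, and of $\xi_0'$. The numerator of the last term of $\kappa_+$ is smooth, even in $\varepsilon$, and zero at $\varepsilon=0$. That term is therefore smooth as well.

(b) Replacing $Y_\pm$ by $0$ in (8) costs $O(\varepsilon^2)$. Also,

$$
\pi_\pm=\tfrac1n\big(\mathbf 1\pm\varepsilon\mu(x-\bar x\mathbf 1)\big)+O(\varepsilon^2\|x\|^2).
$$

Thus, uniformly in $w$,

$$
2U(w)=\frac Ln\mathbb E\Phi(T)+\frac{\varepsilon\mu}n\mathbb E\big[\Phi(-|T|)\langle\pi,x-\bar x\mathbf 1\rangle\big]+O(\varepsilon^2).
$$

Let $\omega=a/(1+a+r)$ and $\tau=\varepsilon^3/\omega$. Then $T=\tau(T_1+T_2)$, where

$$
T_1=\frac{\mathrm{LSE}(z)-\bar z}{1+a+r},\qquad T_2=\frac{\bar z-r\xi_0-b\xi_0'+\eta}{1+a+r}.
$$

These variables are independent and have bounded second moments, and $T_2$ is symmetric. Since $\mathrm{LSE}(z)-\bar z\ge\max(\Delta,\max_iz_i-\bar z)$, the event $\{|T_2|\le c\le T_1\}$ has probability bounded below for a small $c$.

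The average of $\Phi(T)-\frac12$ over the sign of $T_2$ is always nonnegative. On this event it is at least $\frac12(\Phi(c\tau)-\frac12)$. Hence

$$
\mathbb E\Phi(T)-\tfrac12\ge c\min(1,\tau),\qquad\text{while}\qquad\|\Phi(-|T|)-\tfrac12\|_{L^2}\le C\min(1,\tau).
$$

Integration by parts gives $\mathbb E\langle\pi,x-\bar x\mathbf 1\rangle=a\big(1-P(\sqrt{a^2+r^2})\big)\ge c\omega$. For small $\varepsilon$ we conclude that

$$
\mathcal U_\varepsilon\ge c\min(\varepsilon^{-2},\varepsilon/\omega)+c\,\omega/\varepsilon-C .
$$

The bound extends to $a=0$ by continuity. It proves (b), because $\omega\asymp\varepsilon$ is equivalent to $t\asymp1+r$.

(c) On this set $Y/t$ has bounded moments, and $|Y-Y_0|/t\le\varepsilon\mu\|x\|$. Linearizing $\Phi$ in (8) gives

$$
2\mathcal U_\varepsilon=\frac L{n\sqrt{2\pi}\,\mu}\big(\Delta+\mathbb EG(Y_0/t)\big)+\frac{\mathbb E\langle\pi,\pi_+\rangle-1/n}{2\varepsilon^2}+O(\varepsilon).
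$$

The map $y\mapsto\mathbb E\,\mathrm{softmax}(y+r\xi)$ has Jacobian $S(r)\Pi/n$ at $0$, where $\Pi=\mathbb I_n-\mathbf 1\mathbf 1^\top/n$. Its second derivatives are $O((1+r)^{-2})$: differentiate the softmax if $r\le1$, and the Gaussian density otherwise. Therefore

$$
\mathbb E[\pi\mid x]=\tfrac1n\big(\mathbf 1+aS(r)\Pi x\big)+O(\varepsilon^2\|x\|^2).
$$

Pairing $\mathbb E[\pi\mid x]-\mathbf 1/n$ with $\pi_+-\mathbf 1/n$ gives

$$
\mathbb E\langle\pi,\pi_+\rangle-\frac1n=\frac{n-1}{n^2}\,\varepsilon^2\mu^2\,tS(r)+O(\varepsilon^3),
$$

which proves (7). ∎

By (a), the functions $\kappa_\pm$ and $\mathcal U_\varepsilon$ are continuously differentiable in $(r^2,b^2)$. Moreover, $(\mathcal U_\varepsilon-\mathcal U_0)/\varepsilon^2$ is continuous up to $\varepsilon=0$.

### A.3 The limit potential

For $\mu=\mu_0$, equation (7) reads $\mathcal U_0=c_0(\Delta+\Psi)$, where

$$
\Psi(t,r,b)=\mathbb EG(Y_0/t)+JtS(r).
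$$

Write $\psi(t)=\Psi(t,0,0)$.

**Lemma A.2.** *Let $4\le L\le10^6$. Then $\psi(1)=3J-\Delta$, and $\psi(t)-\psi(1)\ge c(t-1)^2/t$ for all $t>0$. Moreover,*

$$
\Psi(1,r,b)=\psi(1)+B(\nu_cr^2-b^2)+O(r^4+b^4).
\tag{9}
$$

*Proof.* Let $d(x)=\frac12[\sigma(x+\Delta)-\sigma(x-\Delta)]$. This function is even, decreases on $[0,\infty)$, takes values in $(0,\frac12)$, and has integral $\Delta$. We have $G(0)=0$ and $G'=1+2d$. The identity $\int\sigma(x+s)\sigma(-x)\,dx=s/(1-e^{-s})$ and its second derivative in $s$ give

$$
I:=\int d^2=\frac{\Delta\coth\Delta-1}2=J-\Delta,\qquad\int(d')^2=B .
$$

Let $d_t(x)=d(tx)$. Since $\mathbb P(Y'>y)-\mathbb P(Y'<-y)=2d(y)$, we have $\psi(t)=\int(1+2d)\,d_t+Jt$. This gives the value of $\psi(1)$, and

$$
\psi(t)-\psi(1)=J\frac{(t-1)^2}t-\int(d_t-d)^2 .
$$

If $t\le2/3$, then $d_t\ge d$, so $\int(d_t-d)^2\le\int(d_t^2-d^2)=I(1-t)/t$. Thus $\psi(t)-\psi(1)\ge(J-3I)(t-1)^2/t$, and $J-3I=\Delta-2I>0$.

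For the remaining $t$, use $\int(\sigma')^2=1/6$ and $\sigma'(y)\le e^{-|y|}$ to get

$$
I_2:=\int x^2(d')^2\le\frac12\int(\Delta^2+y^2)\,\sigma'(y)^2dy\le\frac{\Delta^2}{12}+\frac14 .
$$

Minkowski's inequality applied to $d_t(x)-d(x)=\int_1^txd'(sx)\,ds$ gives $\int(d_t-d)^2\le4I_2(1-t^{-1/2})^2$. Hence

$$
\psi(t)-\psi(1)\ge\Big(J-\frac{4I_2}{(1+\sqrt t)^2}\Big)\frac{(t-1)^2}t .
\tag{10}
$$

For $t\ge2/3$ the bracket is at least $(3\Delta-1)/2-1.22(\Delta^2/12+1/4)$. This concave function is positive at $\Delta=1$ and at $\Delta=14$, hence on our whole range.

To prove (9), note that $Y_0-\Delta-\eta$ has mean $\frac{n-1}{2n}r^2$ and second moment $\frac Lnr^2+b^2$, to leading order. By the parities of $G'$ and $G''$,

$$
\mathbb EG'(Y')=\int(1+2d)\,\partial_\Delta d=J',\qquad\mathbb EG''(Y')=-2\int(d')^2=-2B .
$$

Taylor's formula, evenness in $r$ and $b$, and (6) now give (9). ∎

We can also check the sign of the cutoff. The function $J'$ increases to $3/2$, and $J>3/2$ for $n\ge4$. So $\frac{n-1}{2n}J'-\frac Jn$ increases with $n\ge4$. It exceeds $0.16$ at $n=5$. Since $B\le1/12$, we get $\nu_c>0$ for $n\ge5$. Direct evaluation covers $n=4$.

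## B Minimizers of the population objective

Fix the parameters of Theorem 3.1 and a constant $\Gamma$. Take $\mu=\mu_0$ and $\gamma\in[0,\Gamma]$. Write $w_h=a_hu_1+v_h$, with parameters $t_h,r_h,b_h$ as above, and let $\rho^2=\sum_hr_h^2$. Let $\Xi$ be the matrix of the $n$ distractors projected on $u_1^\perp$.

We argue along arbitrary sequences $(\varepsilon,\gamma,W)$ with $\varepsilon\to0$. The conclusions are therefore uniform in $\gamma$ and $W$.

### B.1 Localization

**Lemma B.1.** *Suppose $\mathcal F(W)\le\mathcal F(W^*)+\varepsilon^2$. Then the $t_h$ eventually lie in a fixed compact subset of $(0,\infty)$, exactly half of the $a_h$ are eventually positive, and $\rho\to0$. Moreover, in probability,*

$$
p(w_h)-e_0\,\mathbf 1\{a_hx_0>0\}-(0,\mathbf 1/n)\,\mathbf 1\{a_hx_0<0\}\to0 .
\tag{11}
$$

*Proof.* The left side of (4) is at most $C\varepsilon^2$. Lemma A.1(b) then gives $t_h\asymp1+r_h$ and $\|\bar p_W-\bar p_*\|_{L^2}=O(\varepsilon)$.

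The term $a_hx_0$ has order $(1+r_h)\varepsilon^{-2}$, while all other contributions to the logits have order at most $1+r_h$. So $p(w_h)_0-\mathbf 1\{a_hx_0>0\}\to0$ in probability. Since $(\bar p_*)_0\to1/2$, the signs are balanced.

Pass to a subsequence on which each $r_h$ converges in $[0,\infty]$. Then $\mathrm{softmax}(a_hx+\Xi v_h)-\mathrm{softmax}(\Xi v_h)\to0$ in probability. Indeed, either $a_h\to0$, or $r_h\to\infty$ with $a_h/r_h\to0$. Conditioning $\bar p_W-\bar p_*$ on $\Xi$ therefore shows that

$$
\frac1H\sum_h\mathrm{softmax}(\Xi v_h)_1\to\frac1n\quad\text{in }L^2 .
$$

Let $\hat v_h$ be a unit vector along $v_h$. Multiply by $\langle\Xi_1,\hat v_j\rangle^2-1$ and take expectations. This gives

$$
\sum_h\langle\hat v_h,\hat v_j\rangle^2\,\vartheta(r_h)\to0,\qquad\vartheta(r)=\mathbb E[\mathrm{softmax}(r\xi)_1(\xi_1^2-1)] .
$$

The function $\vartheta$ is continuous on $[0,\infty]$ and vanishes at $0$. It suffices to show that it is positive on $(0,\infty]$.

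Let $\xi'=(\xi_2,\dots,\xi_n)$, $Z_1=\mathrm{LSE}(r\xi')/r-\bar\xi'$ and $Z_2=\bar\xi'+\eta/r$, with the obvious limits at $r=\infty$. These two variables are independent, and $Z_1>0$ almost surely because $n\ge3$. Then

$$
\vartheta(r)=\mathbb E\big[(\xi_1^2-1)\mathbf 1\{\xi_1>Z_1+Z_2\}\big]=-\mathbb E\,\Phi''(Z_1+Z_2)=-\mathbb E\,\varpi'(Z_1),
$$

where $\varpi$ is the density of $\xi_1+Z_2$. This density is even, log-concave and analytic, so $\varpi'<0$ on $(0,\infty)$. Thus $\vartheta(r)>0$. It follows that $\rho\to0$, which gives the remaining claims. ∎

### B.2 Reduction to low-rank approximation

In this subsection and the next, $g$ is bounded. For a sign $s\in\{+,-\}$, let $\mathcal H_s$ be the set of heads for which $a_h$ has sign $s$. Define matrices on $u_1^\perp$ and a quadratic function by

$$
M_s=\frac2{H\varepsilon^2}\sum_{h\in\mathcal H_s}v_hv_h^\top,\qquad
\mathcal Q(M)=\frac{(n-1)(n-2)}{32n^3}\|M\|^2-\frac{c_0B}2\mathrm{Tr}\big[M(\Lambda-(\nu_c+g)\mathbb I)\big].
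$$

**Lemma B.2.** *Suppose $\mathcal F(W)\le\mathcal F(W^*)+\varepsilon^4$. Then $t_h\to1$, $\rho=O(\varepsilon)$, $\|\bar p_W-\bar p_*\|_{L^2}=O(\varepsilon^2)$, and*

$$
\varepsilon^{-4}\big(\mathcal F(W)-\mathcal F(W^*)\big)\ge\mathcal Q(M_+)+\mathcal Q(M_-)+o(1).
\tag{12}
$$

*Every limit point of $M_\pm$ has rank at most $H/2-1$. Conversely, every pair of positive semidefinite matrices of rank at most $H/2-1$ is realized by layers that attain equality in (12).*

*Proof.* Now $\gamma=O(\varepsilon^2)$, so the left side of (4) is at most $C\varepsilon^4$. Divide by $\varepsilon^2$ and use Lemma B.1. We get $\limsup\sum_h[\psi(t_h)-\psi(1)]\le0$, so $t_h\to1$ by Lemma A.2.

The smoothness in Lemma A.1(a), together with (9) and $\psi(t_h)\ge\psi(1)$, then gives

$$
U(w_h)-U(w^*)+\frac\gamma2\big(\|w_h\|^2-\|w^*\|^2\big)\ge c_0B\varepsilon^2\big[(\nu_c+g)r_h^2-b_h^2\big]+o(\varepsilon^2\rho^2+\varepsilon^4).
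\tag{13}
$$

Equality holds when $t_h=1$.

We next bound the last term of (4). Let $R_s(\Xi)$ be the conditional expectation of the distractor coordinates of $\bar p_W-\bar p_*$, given $\Xi$ and the event $sx_0<0$. Jensen's inequality, followed by Bessel's inequality for Hermite polynomials of degrees one and two, gives

$$
\|\bar p_W-\bar p_*\|_{L^2}^2\ge\frac12\sum_s\Big(\|\mathbb E\nabla R_s\|^2+\frac12\|\mathbb E\nabla^2R_s\|^2\Big).
\tag{14}
$$

At $0\in\mathbb R^n$ the softmax has first derivative $\Pi/n$. Its second derivative $\mathsf T$ has components $\mathsf T_i=\frac1n(\Pi e_ie_i^\top\Pi-\Pi/n)$. Each $\mathsf T_i$ is traceless, and $\|\mathsf T\|^2=(n-1)(n-2)/n^3$. Derivatives of a softmax are polynomials in its value, so (11) yields

$$
\mathbb E\nabla R_s=\frac\Pi{nH}\otimes\sum_{h\in\mathcal H_s}v_h+o(\rho),\qquad
\mathbb E\nabla^2R_s=\frac{\varepsilon^2}2\,\mathsf T\otimes M_s+o(\rho^2).
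$$

Combining (4), (13) and (14) gives (12) with error $o(1+\|M_+\|^2+\|M_-\|^2)$. Since $\mathcal Q$ grows quadratically, the $M_s$ are bounded. This proves (12) and $\rho=O(\varepsilon)$.

Equations (4) and (13) then give $\|\bar p_W-\bar p_*\|_{L^2}=O(\varepsilon^2)$. The first-order term in (14) forces $\sum_{h\in\mathcal H_s}v_h=o(\varepsilon)$. In the limit, the $H/2$ vectors $v_h/\varepsilon$ of each group sum to zero, which gives the rank bound.

For the converse, write $M_s=\frac2H\sum_{h\in\mathcal H_s}\tilde v_h\tilde v_h^\top$ with $\sum_{h\in\mathcal H_s}\tilde v_h=0$. The rank assumption makes this possible. Take $w_h=sw^*+\varepsilon\tilde v_h$ for $h\in\mathcal H_s$. The first-order terms of $\bar p_W-\bar p_*$ cancel. On the event $sx_0<0$,

$$
\varepsilon^{-2}(\bar p_W-\bar p_*)\to\Big(0,\ \frac1{2H}\sum_{h\in\mathcal H_s}\mathsf T[\Xi\tilde v_h,\Xi\tilde v_h]\Big)\quad\text{in }L^2 .
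$$

Because the $\mathsf T_i$ are traceless, this limit has only Hermite components of degree two. So (13) and (14) are both equalities up to $o(\varepsilon^4)$. ∎

Up to a positive factor and an additive constant,

$$
\mathcal Q(M)=\big\|M-\chi\mu_0^2\big(\Lambda-(\nu_c+g)\mathbb I\big)\big\|^2 .
$$

A nearest positive semidefinite matrix of rank at most $H/2-1$ keeps the positive parts of the $H/2-1$ largest eigenvalues. The eigenvalues of $\Lambda$ are $\nu_2>\dots>\nu_F$, followed by zeros. The minimizer is therefore unique up to rotations of the noise subspace.

If $\mathcal F(W)\le\inf\mathcal F+\varepsilon^5$, Lemma B.2 shows that $M_+$ and $M_-$ both approach this set of minimizers. Let $W^\perp$ be the part of $W$ orthogonal to all the features. Then

$$
\begin{aligned}
\|Wu_1\|^2&=H\mu_0^2\varepsilon^2\,[1+o(1)],\\
\|Wu_f\|^2&=H\mu_0^2\varepsilon^2\,\big[\chi(\nu_f-\nu_c-g)_+\mathbf 1\{f\le H/2\}+o(1)\big]\qquad(2\le f\le F),\\
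\|W^\perp\|^2&=H\mu_0^2\varepsilon^2\,\big[\chi(H/2-F)_+(-\nu_c-g)_++o(1)\big].
\end{aligned}
\tag{15}
$$

### B.3 Exact vanishing below the cutoff

Equation (15) only shows that a feature below the cutoff has a small overlap. Exact vanishing will follow from a growth property.

> **Property $(\mathrm G_j)$.** There are $\zeta,c_1,R>0$ such that every $W$ with $\mathcal F(W)\le\inf\mathcal F+\zeta$ satisfies $\|W\|\le R$ and $\mathcal F(W)\ge\mathcal F(W^0)+c_1\|W-W^0\|^2$. Here $W^0$ is the projection on $\mathrm{span}(u_1,\dots,u_j)$.

**Lemma B.3.** *Fix $g_0$ and let $\varepsilon$ be small enough. If $g\le g_0$, $1\le j<F$ and $\nu_{j+1}\le\nu_c+g-\delta$, then $(\mathrm G_j)$ holds, with constants independent of $g$.*

*Proof.* Take $\zeta=\varepsilon^5$, so that Lemma B.2 applies and $\|W\|\le1$. Let $z_h=w_h-w_h^0$. The vector $Xz_h$ has independent centered Gaussian coordinates and is independent of $Xu_1,\dots,Xu_j$. Hence

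$$
\mathbb E^0p(w_h)-p(w_h^0)=\frac{\|z_h\|^2}2\sum_{\ell=0}^n\partial_\ell^2p+\frac{z_h^\top\Lambda z_h}2\,\partial_0^2p+O(\|z_h\|^4),
\tag{16}
$$

where the derivatives are taken in the logits, at $Xw_h^0$.

The limit (11) also holds for $w_h^0$. At both of its limiting values we have $\partial_0^2p=0$ and $\sum_\ell\partial_\ell^2p=0$, the latter because the $\mathsf T_i$ are traceless. Therefore $\Upsilon=o(\|W-W^0\|^2)$. By Lemma B.2, the last term of (5) is $o(\varepsilon^2)\|W-W^0\|^2$.

Passing from $w_h^0$ to $w_h$ adds $\|z_h\|^2$ to $r^2$. It adds $z_h^\top\Lambda z_h\le\nu_{j+1}\|z_h\|^2$ to $b^2$. By (9) and continuous differentiability in $(r^2,b^2)$,

$$
U(w_h)-U(w_h^0)\ge c_0B\varepsilon^2\big(\nu_c-\nu_{j+1}-o(1)\big)\|z_h\|^2 .
$$

Adding the penalty gives $\mathcal F(W)-\mathcal F(W^0)\ge H^{-1}c_0B\varepsilon^2(\delta-o(1))\|W-W^0\|^2$. ∎

### B.4 Larger regularization

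**Lemma B.4.** *There is $g_0$ such that, for small $\varepsilon$, Property $(\mathrm G_1)$ holds whenever $g\ge g_0$ and $\gamma\le\Gamma$, with constants independent of $\gamma$.*

*Proof.* Take $\zeta=\varepsilon^5$, so that Lemma B.1 applies and $\|W\|\le1$. Use Lemma A.1(a) with $\mu=\mu_0t_{h'}$ and $t=t_h/t_{h'}$. It gives

$$
|k(w_h,w_{h'}^0)-k(w_h^0,w_{h'}^0)|\le C\varepsilon^2r_h^2,
$$

with $C$ independent of $\gamma$. By (3), $\mathcal F(W)-\mathcal F(W^0)\ge H^{-1}(c_0Bg-C)\varepsilon^2\rho^2$. Any $g_0\ge2C/(c_0B)$ works. ∎

## C A bound that is uniform in the number of heads

Throughout this appendix, $L=10^6$ and $0\le b\le r$. We use the numerical values

$$
13.815<\Delta<13.816,\qquad20.22<J<20.23,\qquad I_2<16.16,\qquad\psi(1)<46.86 .
$$

**Lemma C.1.** *For all $t>0$ and $r\ge0$,*

$$
\Psi(t,r,b)\ge\psi(1)+c\min\{1,(t-1)^2+r^2\}.
$$

*Proof.* **Case $r^2\le10$.** By (6), $P(r)\le0.0221$ and

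$$
J(1-S(r))\le J\,\frac{e^{r^2}-1}{n-1}\le0.045\,r^2 .
$$

Write $Y_0=(\Delta+\eta)+Z_1+Z_2$, where $Z_1=\mathrm{LSE}(r\xi)-\Delta-r\bar\xi\ge0$. Then $\mathbb EZ_1=\phi(r)-\Delta\ge0.488\,r^2$. The variable $Z_2$ is centered Gaussian, independent of $\eta$, with variance at most $2.001\,r^2$.

Since $G'\ge1$, the term $Z_1$ raises $\mathbb EG(Y_0/t)$ by at least $\mathbb EZ_1/t$. Next, $G''(x)\ge-\sigma'(x-\Delta)$, and the density of $Y'/t$ is at most $t/4$. So $s\mapsto\mathbb EG((Y'+s)/t)$ has second derivative at least $-1/(4t)$. The term $Z_2$ therefore lowers the expectation by at most $\mathrm{Var}(Z_2)/(8t)$. Altogether,

$$
\Psi(t,r,b)\ge\psi(t)+r^2\,\frac{0.23-0.045\,t^2}t .
$$

For $t\le2$ the last term is at least $0.025\,r^2$, and Lemma A.2 concludes. For $t\ge2$ it is at least $-0.45\,t$, whereas (10) gives $\psi(t)-\psi(1)\ge9(t-1)^2/t\ge2.25\,t$.

**Case $r^2\ge10$.** Let $\mathsf a=\mathbb E\max_i\xi_i$. Concavity of $\log\Phi$ gives $\log\Phi(\mathsf a)\ge\mathbb E\log\Phi(\max_i\xi_i)=-1/n$. Thus $1-\Phi(\mathsf a)\le1/n$, which implies $\mathsf a\ge4.75$.

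Put $s=1-P(r)$, so that $rs=\phi'(r)\le\mathsf a$. Since $P$ is nondecreasing, every $r'\ge r$ satisfies

$$
\mathsf a\,r'\le\phi(r')\le\phi(r)+s(r'^2-r^2)/2 .
$$

Choose $r'=\mathsf a/s$. Using $S(r)\ge s$ and $\phi'(r)\ge\phi'(\sqrt{10})\ge0.9779\sqrt{10}$, we find

$$
\phi(r)S(r)\ge\tfrac12\big(\mathsf a^2+\phi'(r)^2\big)\ge16 .
$$

Let $x=\mathbb EY_0/t=\phi(r)/t$. Then $JtS(r)\ge323/x$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,Y_0\le3r^2+\pi^2/3\le3.33\,r^2$. Since $\phi(r)\ge4.75\,r$, we get $\mathrm{Var}(Y_0/t)\le0.15\,x^2$.

The definition of $G$ implies $G(y)\ge\frac32y+\frac\Delta2-\frac12\mathbb E|y-Y'|$. By Cauchy–Schwarz,

$$
\Psi\ge1.5\,x+6.9+\frac{323}x-\frac{\Theta(x)}2,\qquad\Theta(x)=\sqrt{(x-\Delta)^2+0.15\,x^2+3.3}.
$$

The function $\Theta$ is convex and $1.08$-Lipschitz. So the right side decreases for $x\le12$ and increases for $x\ge19$. On $[12,19]$ we have $\Theta(x)\le0.56\,x-1.4$, as one checks at the two endpoints. Therefore

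$$
\Psi\ge\min_{x>0}\Big(1.22\,x+7.6+\frac{323}x\Big)>47.2>\psi(1)+0.3 .\qquad∎
$$

**Lemma C.2.** *Fix $\Gamma$. There is $\varepsilon_0>0$, depending only on $\Gamma$, such that $(\mathrm G_1)$ holds for all $\varepsilon\le\varepsilon_0$, all even $H$, all $F$, all $\nu_2,\dots,\nu_F\in[0,1]$ and all $\gamma\in[0,\Gamma]$. Its constants are independent of $\gamma$.*

*Proof.* Let $U_\gamma(w)=U(w)+\frac\gamma2\|w\|^2$. We choose $\mu$ so that $U_\gamma$ is stationary at $w^*$, that is, $\partial_t\mathcal U_\varepsilon(1,0,0)+\gamma\mu^2=0$. At $\varepsilon=0$, by (7) and $\psi'(1)=0$, this equation reads

$$
\Big(\frac{n-1}{4n^2}+\gamma\Big)\mu^2=c_\mu J,\qquad c_\mu=\frac L{2n\sqrt{2\pi}\,\mu}.
\tag{17}
$$

It has a unique positive root $\mu_\gamma$, which is simple. For small $\varepsilon$ there is therefore an exact solution $\mu=\mu_\gamma+o(1)$, uniformly in $\gamma\le\Gamma$.

Consider first a small fixed neighborhood of $(t,r)=(1,0)$. We have $\psi''(1)>0$, and $\nu_cr^2-b^2\ge6r^2$. Lemma A.1(a), Lemma A.2 and (17) then give, in this neighborhood,

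$$
U_\gamma(w)-U_\gamma(w^0)\ge c\,\varepsilon^2r^2,\qquad U_\gamma(w^0)-U_\gamma(w^*)\ge c\,\varepsilon^2(t-1)^2 .
\tag{18}
$$

For the first bound, note that the coefficient of $tS(r)$ in (7) is at most $c_\mu J$ at $\mu=\mu_\gamma$. As $S$ is nonincreasing, this can only raise the coefficient of $r^2$ compared with (9).

Now take $w$ outside this neighborhood, with $U_\gamma(w)\le U_\gamma(w^*)+\varepsilon^2$. Parts (b) and (c) of Lemma A.1 apply. Using $(t^2-1)/2\ge tS(r)-1$ and (17), we get

$$
\varepsilon^{-2}\big[U_\gamma(w)-U_\gamma(w^*)\big]\ge c_{\mu_\gamma}\big[\Psi(t,r,b)-\psi(1)\big]-o(1)\ge c
$$

by Lemma C.1. These estimates involve a single head and the bound $b\le r$ only. They therefore hold below some $\varepsilon_0$ that is independent of $H$ and $F$. Substituting them in (4),

$$
\mathcal F(W)-\mathcal F(W^*)\ge\frac{c\,\varepsilon^2}H\sum_h\min\{1,(t_h-1)^2+r_h^2\}+\frac12\|\bar p_W-\bar p_*\|_{L^2}^2 .
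$$

Fix $\varepsilon\le\varepsilon_0$ and $H$. As $\zeta\to0$, every $\zeta$-minimizer has all its heads in the neighborhood where (18) holds. Both $\|W-W^0\|$ and $\|\bar p_W-\bar p_*\|_{L^2}$ tend to zero, uniformly in $\gamma$. By (16), $\Upsilon\le C\|W-W^0\|^2$. For small $\zeta$, equations (5) and (18) give $(\mathrm G_1)$. ∎

## D From the population objective to the empirical risk

In this appendix $\nu_1$ is fixed, and constants may depend on it unless stated otherwise. "With high probability" means with probability tending to one as $D\to\infty$. Let $\hat{\mathcal E}$ and $\hat{\mathcal F}$ be the empirical versions of $\mathcal E$ and $\mathcal F$.

### D.1 Uniform convergence

**Reduction.** Comparing with $K=0$ shows that $\hat W=\hat K/\sqrt D$ satisfies $\|\hat W\|^2\le2H/\gamma$ with high probability. The same bound holds for minimizers of $\hat{\mathcal F}$.

Replacing $XX^\top/D$ by the identity changes the loss of a sequence by at most $\|XX^\top/D-\mathbb I_L\|_{\rm op}$, whose expectation tends to zero. Next, obtain $u_f$ from $k_f^*/\sqrt D$ by Gram–Schmidt. This moves each feature by $o_{\mathbb P}(1)$, so it changes the objective by $o_{\mathbb P}(1)$ uniformly on bounded sets. Consequently,

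$$
\hat{\mathcal F}(\hat W)\le\min\hat{\mathcal F}+o_{\mathbb P}(1),\qquad m_{:f}=\hat Wu_f+o_{\mathbb P}(1).
\tag{19}
$$

For the same reasons, the test error of $\hat K$ is $\mathcal E(\hat W)+o_{\mathbb P}(1)$.

**Values.** We use the vector contraction inequality of Maurer (2016). If $\varphi:\mathbb R^k\to\mathbb R$ is $M$-Lipschitz, $\mathcal C$ is a class of $\mathbb R^k$-valued functions, and $s_i,s_{ij}$ are independent random signs, then

$$
\mathbb E\sup_{f\in\mathcal C}\sum_is_i\,\varphi(f(X_i))\le\sqrt2\,M\;\mathbb E\sup_{f\in\mathcal C}\sum_{i,j}s_{ij}f_j(X_i).
$$

For one sequence, put $\sigma_{\ell\ell'}=\sigma(\langle w,X_\ell-X_{\ell'}\rangle)$. Then

$$
p(w)_\ell=\Big(1+\sum_{\ell'\ne\ell}(\sigma_{\ell\ell'}^{-1}-1)\Big)^{-1}.
$$

Its partial derivatives are $p(w)_\ell^2/\sigma_{\ell\ell'}^2\le1$. So the loss is a bounded Lipschitz function of these sigmoids.

Each sigmoid is an average of indicators of affine half-spaces. These have VC dimension $D+1$, and hence Rademacher complexity $O(\sqrt{D/N})$. Symmetrization, contraction and McDiarmid's inequality give $\sup_W|\hat{\mathcal E}-\mathcal E|\le C/\sqrt\alpha$ with high probability. With (19), we get

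$$
\mathcal F(\hat W)\le\inf\mathcal F+C/\sqrt\alpha
\tag{20}
$$

with high probability, where $C$ does not depend on $\alpha$ or $\lambda$.

**Hessians.** For all $R,\tau>0$ and all sufficiently large $\alpha$, with high probability,

$$
\sup_{\|W\|\le R,\ \|V\|\le1}\big|\nabla^2\hat{\mathcal E}(W)[V,V]-\nabla^2\mathcal E(W)[V,V]\big|\le\tau .
\tag{21}
$$

To see this, note that each sequence contributes a quadratic form in $XV^\top$. Its coefficients are bounded Lipschitz functions of $XW^\top$. Clip the entries of $XV^\top$ at $\pm T$. The result is a bounded Lipschitz function of linear forms of bounded norm, so contraction bounds its uniform deviation by $C_{T,R}/\sqrt\alpha$.

By Cauchy–Schwarz, the clipping error is controlled by the averages of $z^2$ and of

$$
(|z|-T)_+^2\le z^2-\min(z^2,T^2)
$$

over the entries $z$ of $XV^\top$. The average of $z^2$ is uniformly within $C/\sqrt\alpha$ of its mean, by concentration of Gaussian sample covariances. The average of $\min(z^2,T^2)$ is uniformly within $C_T/\sqrt\alpha$ of its mean, by contraction. Choosing $T$ large and then $\alpha$ large proves (21).

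### D.2 Exact vanishing of the empirical overlaps

**Lemma D.1.** *Decompose $W=W^0+V$, where $W^0$ is the projection on $\mathrm{span}(u_1,\dots,u_j)$. Suppose there are a fixed compact set $\mathcal K\subset\mathbb R^{H\times j}$ and constants $\rho_0,c>0$ such that, with high probability:*

- *$\hat W^0\in\mathcal K$ and $\|\hat V\|\le\rho_0$;*
- *for every $W^0\in\mathcal K$, the map $V\mapsto\hat{\mathcal F}(W^0+V)$ is $c$-strongly convex on $\{\|V\|\le\rho_0\}$.*

*Then $m_{:f}\to0$ in probability for every $f>j$.*

*Proof.* Fix $W^0\in\mathcal K$. Let $\tilde V$ minimize $\hat{\mathcal F}(W^0+V)$ subject to $\|V\|\le\rho_0$ and $Vu_f=0$. This problem does not involve the coordinates $X_iu_f$. These are centered Gaussian variables, independent of the other coordinates.

The vector $\nabla\hat{\mathcal F}(W^0+\tilde V)u_f$ is thus an average of independent centered variables, with bounded coefficients that are independent of them. Its norm is $O_{\mathbb P}(N^{-1/2})$.

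For any $V$ in the ball, $V-Vu_fu_f^\top$ is feasible for the constrained problem. First-order optimality of $\tilde V$ and strong convexity give

$$
\hat{\mathcal F}(W^0+V)\ge\min\hat{\mathcal F}-O_{\mathbb P}(N^{-1/2})+\frac c2\|Vu_f\|^2 .
$$

This holds simultaneously for all $W^0$ in a finite $\tau$-net of $\mathcal K$. With high probability, $\hat{\mathcal F}$ is Lipschitz in $W^0\in\mathcal K$ with a constant independent of $D$. Take $V=\hat V$ and the net point nearest to $\hat W^0$. By (19), $\|\hat Vu_f\|^2\le C\tau+o_{\mathbb P}(1)$. Finally let $\tau\to0$. ∎

**Lemma D.2.** *(a) If $(\mathrm G_j)$ holds, then $m_{:f}\to0$ in probability for all $f>j$, provided $\alpha\ge A_0$. The constant $A_0$ depends on $\gamma$ only through $\zeta,c_1,R$.*

*(b) There is $\Gamma\ge1$, depending only on $L$ and an upper bound for $\nu_2,\dots,\nu_F$, such that $m_{:f}\to0$ in probability for all $f\ge2$ whenever $\gamma\ge\Gamma$ and $\max(\alpha,\lambda)\ge\Gamma$.*

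*Proof.* (a) Let $\mathcal K=\{W^0:\mathcal F(W^0)\le\inf\mathcal F+\zeta/2\}$. By $(\mathrm G_j)$, this set is compact, and the Hessian of $\mathcal F$ in $V$ is at least $2c_1$ at each of its points.

The third derivatives of $\mathcal E$ are bounded independently of $D$. So this Hessian remains at least $c_1$ for $\|V\|\le\rho_0$, for some $\rho_0>0$. By (21), the empirical Hessian is at least $c_1/2$ there when $\alpha$ is large. By (20) and $(\mathrm G_j)$, we also have $\hat W^0\in\mathcal K$ and $\|\hat V\|\le\rho_0$ when $\alpha$ is large. Lemma D.1 applies.

(b) The second derivative of the loss of one sequence along logit perturbations $(z_h)_h$ is at least $-C_LH^{-1}\sum_h\|z_h\|^2$. On $u_1^\perp$, the sample second-moment matrix of each token has operator norm at most $3(1+\max_{f\ge2}\nu_f)(1+1/\alpha)$ with high probability. The Hessian of $\hat{\mathcal F}$ along $u_1^\perp$ is therefore everywhere at least

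$$
\frac{\gamma-C'(1+1/\alpha)}H,
$$

where $C'\ge1$ depends only on $L$ and the bound on the weak strengths.

Set $\Gamma=3C'$. If $\alpha\ge1$, this lower bound is positive. If $\alpha<1$, then $\lambda\ge\Gamma$, so $\gamma\ge\Gamma/\alpha$ and it is again positive. Apply Lemma D.1 with $j=1$, using the bound $\|\hat W\|^2\le2H/\gamma$. ∎

### D.3 Proofs of the main results

Take $\Gamma$ from Lemma D.2(b), and take $A\ge\Gamma$. That lemma proves Theorems 3.1(i) and 3.2 when $\gamma\ge\Gamma$. When $\gamma<\Gamma$, the condition $\max(\alpha,\lambda)\ge A$ forces $\alpha\ge A/\Gamma$. We may then assume that $\alpha$ is as large as needed.

**Theorem 3.1.** Lemmas B.3 and B.4 give $(\mathrm G_{f-1})$ or $(\mathrm G_1)$, with constants uniform in $\gamma\le\Gamma$. Lemma D.2(a) then proves (i). In (ii), the bound $g\le1/\delta$ implies $\gamma<\Gamma$ for small $\varepsilon$. By (20), $\hat W$ is an $\varepsilon^5$-minimizer of $\mathcal F$ with high probability, so (15) applies. ∎

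**Theorem 3.2.** Here $\Gamma$ is an absolute constant. Combine Lemmas C.2 and D.2(a). ∎

**Corollary 4.1.** Take $\lambda\ge A$, so that Theorem 3.1 applies at every $\alpha$. If $\nu_f<\nu_c$, use (i) with $\delta\le\nu_c-\nu_f$.

Otherwise let $\delta$ be small. By (i), $m_{:f}\to0$ when $g\ge\nu_f-\nu_c+\delta$. By (ii), $m_{:f}$ stays away from zero when $g\le\nu_f-\nu_c-2\delta/\chi$. Solve for $\alpha$ and let $\delta\to0$. ∎

**Corollary 4.2.** The first claim is Theorem 3.1(ii) with $g\to0$. For the second, apply Lemma B.2 with $g=0$. Since $\nu_c<0$ and $H\ge4$, the minimum of $\mathcal Q$ under the rank constraint is negative. Hence $\inf\mathcal E\le\mathcal E(W^*)-c\,\varepsilon^4$.

By (12), every layer with all $v_h=0$ has $\mathcal E\ge\mathcal E(W^*)-o(\varepsilon^4)$. By (20), the test error of $\hat K$ tends to $\inf\mathcal E$ as $\alpha\to\infty$ at fixed $\lambda$. Finally, $\varepsilon^4\sim\nu_1^{-2/3}$. ∎

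**A feature on its own is learned.** We finish with the claim made in Section 4. Let $F=1$, with any strength $\nu>0$, $L\ge3$ and $H$ even. If $Wu_1=0$, the tokens' logits are exchangeable, so $\mathcal E(W)\ge\mathcal E(0)$. Since $\mathcal E$ is Lipschitz, every $W$ satisfies $\mathcal E(W)\ge\mathcal E(0)-C\|Wu_1\|$.

On the other hand, heads split evenly between $\pm au_1$ have risk

$$
\mathcal E(0)-\frac{(L-1)(L-2)}{2L^3}\,\nu a^2+O(a^4),
$$

which is below $\mathcal E(0)$ for small $a$. By (20), $\|m_{:1}\|$ is bounded away from zero at fixed $\lambda$ once $\alpha$ is large. ∎
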